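# Recursive Trimming and Persistent Homology: A Universal Shape with a Random Centre

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahato and Dhar (2025) protect persistent homology from outliers by ranking the observations once by average pairwise distance and discarding the extremes. This article asks what is retained when the ranking is recomputed after every deletion. We consider a uniform sample from an arbitrary convex body in $\mathbb R^d$. Once a fixed proportion $\alpha_*<1$ of the sample has been deleted, the limiting shape of the remainder is exactly a Euclidean ball. Its position obeys no law of large numbers: the centre moves at the largest possible speed, in the direction of a Gaussian field. For a sample from the unit ball and squared distances, the last survivor converges in law to $\int_0^1\beta(s^{d+2})/|\beta(s^{d+2})|\,ds$, where $\beta$ is Brownian motion. If the most central points are also removed, the persistence diagram converges to that of a round sphere, whatever the convex body.

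## 1 Introduction

Topological data analysis infers the shape of a distribution from a sample, and a few outliers can change that shape. Mahato and Dhar (2025) score each observation by its average distance to the others, remove the highest and lowest scores, and compute the persistence diagram of the rest. These scores are computed with the outliers still present. The classical remedy, as in Rosner (1983), is to delete the worst observation, recompute, and repeat. One would expect this to have little effect on clean data. We show that it changes the large-sample limit completely.

### 1.1 Literature Review and Contribution

For a uniform sample from a convex body $K$, one-pass removal of the highest scores has a deterministic limit. It is the part of $K$ on which the population score lies below a quantile. Mahato and Dhar study convergence to such limits under a coupling assumption. We use neither that assumption nor their theorem.

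The best understood recursive scheme is convex hull peeling. Calder and Smart (2020) proved that it converges to a deterministic curvature flow. Grinfeld, Volkov and Wade (2015) repeatedly replace the point farthest from the centroid by a fresh uniform point. With a fixed number of particles, they obtain a random limit by using the sum of squared distances as a Lyapunov function. Dereure, Akame Mfoumou and Holcman (2025) propose deleting the points farthest from the mean on the line. Their analysis concerns a single deletion and the symmetric removal of order statistics. We know of no earlier scaling limit for recursive trimming by average distance, even on the line.

We prove three results, in every dimension.

1. Every convex body becomes an exact ball while a positive proportion of the sample remains (Theorem 1). This yields a universal persistence diagram (Corollary 1.1).
2. Sampling fluctuations of order $n^{-1/2}$ move this ball by a distance of order one, according to an explicit equation (Theorem 2).
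3. For a sample from a ball, with squared distances or on the line, the motion has an explicit law (Theorem 3).

Several ideas are borrowed. Lemma 1 combines the transport proof of the isoperimetric inequality (see Figalli, Maggi and Pratelli, 2010) with the displacement convexity of McCann (1997) and the stability theorem of Frank and Lieb (2021). It is a quantitative form of the theorem of Reichel (2009) that a convex body with constant Riesz potential on its boundary is a ball. The passage to the limit in Theorem 2 follows the energy–dissipation scheme of Sandier and Serfaty (2004). Lemma 3 is modelled on the theorem of Dvoretzky (1963) on slow points of Brownian motion.

### 1.2 Challenges

Each deletion depends on all the remaining points, so the sample cannot be revealed from the outside inwards. Moreover, every nested family of balls solves the first-order limiting equation. The true path is selected only at order $n^{-1/2}$. At that order the convex hull of the retained points is hard to use, since convex sets are not a Donsker class for $d\ge3$. We work with sublevel sets of the score, which are a Donsker class in every dimension.

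### 1.3 Organization

Section 2 collects definitions and known results, and Section 3 describes the procedure. Section 4 states the theorems. Section 5 comments on a published data analysis, and Section 6 concludes. The proofs are in the Appendix.

## 2 Background

### 2.1 Definitions

Fix $d\ge1$ and $q\ge1$, and measure dissimilarity by $|x-y|^q$. The case $q=1$ is the average Euclidean distance. The case $q=2$ ranks points by their distance from the centroid.

Let $B(c,r)$ be the closed ball and $m(r)=\omega_dr^d$ its volume. We write $d_H$ for the Hausdorff distance and $W_\infty$ for the bottleneck distance. The diagram $\mathrm{Dgm}_j(A)$ is that of the Euclidean Vietoris–Rips filtration in degree $j$, whose simplices at scale $t$ have diameter at most $2t$.

For a compactly supported measure $\lambda$ of mass $m$, put $p=2+q/d$ and
$$U_\lambda(x)=\int|x-y|^q\,d\lambda(y),\qquad E(\lambda)=\tfrac12\int U_\lambda\,d\lambda,\qquad M(\lambda)=\max_{\operatorname{supp}\lambda}U_\lambda,$$
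$$\delta(\lambda)=m^{-p}E(\lambda)-e_0,\qquad \Pi(\lambda)=m^{-p}\{d\,mM(\lambda)-(2d+q)E(\lambda)\}.$$
A convex body is identified with Lebesgue measure on it. For bodies, $\delta$ and $\Pi$ are scale invariant, and we choose $e_0$ so that $\delta$ vanishes on balls. The function $U_\lambda$ is convex. For a ball $B$, the function $U_B$ is radial, its radial derivative is positive away from the centre, and its gradient is locally Lipschitz. When $q=1$, the gradient of $|x|$ at $0$ is taken to be $0$.

### 2.2 Known Results

- **(R1)** If probability measures converge weakly to an absolutely continuous limit, they converge uniformly over convex sets (Ranga Rao, 1962).
- **(R2)** If $\Omega$ is a convex body of volume $m(r)$, there is a convex $\varphi$ on $\mathbb R^d$ with $|\nabla\varphi|\le r$ whose gradient transports $\Omega$ onto $B(0,r)$. It satisfies $\det D^2\varphi=1$ a.e. on $\Omega$ (Brenier, 1991; McCann, 1997).
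- **(R3)** If $|\Omega|=m(r)=1$, then $\delta(\Omega)\ge C^{-1}\inf_z|\Omega\,\triangle\,B(z,r)|^2$, with $C=C(d,q)$ (Frank and Lieb, 2021, Theorem 5).
- **(R4)** For $s>d$, the unit ball of the Sobolev space $W^{s,1}$ on a cube has a $\theta$-net in the uniform norm with log-cardinality $O(\theta^{-d/s})$ (Birman and Solomjak, 1967).
- **(R5)** For compact sets $A,A'$, $W_\infty(\mathrm{Dgm}_j(A),\mathrm{Dgm}_j(A'))\le d_H(A,A')$ (Chazal, de Silva and Oudot, 2014).
- **(R6)** Log-concave densities that converge weakly to a continuous density converge uniformly (Cule and Samworth, 2010).

Standard facts about empirical and Gaussian processes are taken from van der Vaart and Wellner (1996), cited as [VW].

## 3 Methodology

### 3.1 Recursive Trimming

Let $S_n=\mathbb X_n=\{X_1,\dots,X_n\}$. For $k=n,\dots,2$, choose
$$x_k\in\operatorname*{arg\,max}_{x\in S_k}\ \frac1{k-1}\sum_{y\in S_k}|x-y|^q,\qquad S_{k-1}=S_k\setminus\{x_k\}.$$
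Ties are broken by any measurable rule. Updating the scores costs $O(n)$ per deletion, so the whole procedure has the same order of cost as one-pass trimming.

We index the retained sample by a radius. Define $R$ by $m(R)=1$. For $0\le r\le R$, put
$$k(r)=\max\{1,\lceil n\,m(r)\rceil\},\qquad \mathbb X_n(r)=S_{k(r)},$$
and let $\hat c_n(r)$ be the centroid of $\mathbb X_n(r)$. The trimming proportion is $\alpha=1-m(r)$, and $\hat c_n(0)$ is the last survivor.

### 3.2 The Driving Field

Let $\xi$ be white noise on $\mathbb R^d$. We use the continuous version of the $\mathbb R^d$-valued Gaussian field
$$G(c,r)=\int_{B(c,r)}\nabla U_{B(c,r)}\,d\xi .$$
It points towards the side of the ball that carries more than its share of the sample. For $q=2$ it equals $2m(r)\int_{B(c,r)}(x-c)\,d\xi$.

## 4 Large Sample Properties

### 4.1 Assumptions

**(A1)** $K\subset\mathbb R^d$ is a convex body of volume one.

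**(A2)** $X_1,\dots,X_n$ are independent and uniform on $K$.

**Remark 1.** This is the basic model for data with neither outliers nor topology. The boundary need not be smooth. The volume is only a normalization, because the procedure commutes with dilations.

### 4.2 Main Results

**Theorem 1 (Shape).** *There is a constant $r_*\in(0,R]$ such that, almost surely,*
$$\sup_{0\le r\le r_*}d_H\big(\mathbb X_n(r),\,B(\hat c_n(r),r)\big)\longrightarrow0 .$$
*One may take $m(r_*)=\exp\{-C\,\delta(K)^{1/(d+1)}\}$, where $C$ depends only on $d$, $q$ and an upper bound for $\delta(K)$. In particular, $r_*=R$ when $K$ is a ball.*

The balls are nested, so the centre has speed at most one as a function of $r$. The next theorem shows that it has exactly this speed.

**Theorem 2 (Position).** *Fix $r_0\in(0,r_*)$. The samples $\mathbb X_n$ and the noise $\xi$ can be realized on one probability space so that the following holds almost surely. Every subsequence of $(\hat c_n)$ has a further subsequence converging uniformly on $[r_0,r_*]$. Every such limit $c$ satisfies $G(c(r),r)\neq0$ for almost every $r$, and*
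$$c(r)=c(r_*)+\int_r^{r_*}\frac{G(c(s),s)}{|G(c(s),s)|}\,ds. \tag{4.1}$$

**Corollary 2.1 (No population analogue).** *For $0\le r<r'\le r_*$, every unit vector $e$ and every $\gamma>0$,*
$$\liminf_{n\to\infty}\ \mathbb P\big(|\hat c_n(r)-\hat c_n(r')-(r'-r)e|<\gamma\big)>0 .$$
*Hence $\mathbb X_n(r)$ converges in probability to a deterministic set for at most one $r\in[0,r_*]$. If $K$ is a ball, it does so for no $r<R$.*

For a ball, the last survivor therefore has a non-vanishing chance of lying near any prescribed point of the boundary.

**Theorem 3 (Exact law).** *Suppose that $q=2$, or that $q=d=1$. Let $K$ be a ball, rescaled to $B(0,1)$, and let $\beta$ be a standard Brownian motion in $\mathbb R^d$. Then, in law for the uniform norm,*
$$\big(\hat c_n(r)\big)_{0\le r\le1}\ \Longrightarrow\ \Big(\int_r^1\frac{\beta(s^{d+2})}{|\beta(s^{d+2})|}\,ds\Big)_{0\le r\le1}.$$

**Remark 2.** On $[-1,1]$ the last survivor converges to $\int_0^1\operatorname{sgn}\beta(s^3)\,ds$. This law belongs to the family studied by Dhar and Majumdar (1999), with parameter $3/2$. Their formula gives the variance $1-\pi^{-1}\mathrm B(\frac56,\frac12)\approx0.287$, where $\mathrm B$ is the beta function. A single observation has variance $1/3$.

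**Sketch of the proof.** Each deletion lowers the energy $E$ by the largest score. In the limit, the deficit $\delta$ therefore decreases at rate $\Pi/d$ in the time $\log(1/m)$. A transport argument gives $\delta\le C\Pi^{1+1/d}$. Since the exponent exceeds one, $\delta$ vanishes in finite time.

After that time, the deficit of the retained sample is $n^{-1/2}$ times a Gaussian function of the centre and radius. Its gradient in the centre is a negative multiple of $G$. A balance of forces shows that the procedure dissipates energy at least as fast as steepest descent at unit speed. This forces (4.1).

For $q=2$, the undeleted points affect the procedure only through their sum. We replace that sum by an independent copy and then undo the replacement by a change of measure. This identifies $G$ along the path as a time-changed Brownian motion, up to a positive factor. $\square$

### 4.3 The Two-sided Trimmed Persistence Diagram

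Put $\alpha_*=1-m(r_*)$. Take $\alpha_1\ge\alpha_*$ and $0<\alpha_2<1-\alpha_1$. Delete $\lfloor\alpha_1n\rfloor$ points recursively. Then rank the remaining points once more and delete the $\lfloor\alpha_2n\rfloor$ with the lowest scores. Call the result $\mathbb Y_n$.

**Corollary 1.1 (Universal diagram).** *Let $\Sigma$ be the sphere of radius $r_2=(\alpha_2/\omega_d)^{1/d}$. For every $j$, almost surely,*
$$W_\infty\big(\mathrm{Dgm}_j(\mathbb Y_n),\mathrm{Dgm}_j(\Sigma)\big)\longrightarrow0 .$$
*The limit does not depend on $K$, $q$ or $\alpha_1$. For $d\ge2$, it has a bar in degree $d-1$ that is born at $0$ and has length at least $r_2\sqrt{(d+1)/(2d)}$.*

**Remark 3.** The diagram thus converges although the trimmed sample, in general, does not. The limit records a cavity that $K$ does not have.

## 5 A Remark on Real Data

In the streptavidin analysis of Mahato and Dhar (2025, Table 7.1), the dominant $H_2$ bar does not change with $\alpha_1$. For $\alpha_2\ge0.03$, its death times are as follows.

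| $\alpha_2$ | 0.03 | 0.04 | 0.05 | 0.06 | 0.07 | 0.08 |
|---|---|---|---|---|---|---|
| death time | 9.07 | 10.09 | 11.30 | 11.74 | 12.39 | 12.72 |
| death time $/\,\alpha_2^{1/3}$ | 29.2 | 29.5 | 30.7 | 30.0 | 30.1 | 29.5 |

This is the scaling of Corollary 1.1. It suggests that the trimming itself creates the cavity. We offer this only as an observation, since their ranking is done in one pass and atoms are not an independent sample.

## 6 Concluding Remarks

Recomputing the scores erases the shape of a convex sample and makes its position random. Three limitations remain.

- We have not proved that (4.1) has a unique solution. Outside the setting of Theorem 3, the position is therefore described through its subsequential limits.
- We give no rate of convergence, and $\alpha_*$ is not optimized.
- Non-uniform densities and non-convex supports are not covered. Convexity is needed already for the sign of $\Pi$.

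## Appendix

Write $\mu_n$ for the empirical measure and $\lambda_k=n^{-1}\sum_{y\in S_k}\delta_y$. The letter $C$ denotes constants that may change from line to line.

For a measure $\lambda$ of mass $m$ and any point $c$, write $U=U_\lambda$ and $M=M(\lambda)$, and put
$$h=\operatorname{div}\big((M-U)(x-c)\big)=d(M-U)-\langle x-c,\nabla U\rangle .$$
Symmetrizing the double integrals gives $\int\nabla U\,d\lambda=0$ and $\int\langle x,\nabla U\rangle\,d\lambda=qE(\lambda)$. Hence
$$\int\nabla U\,d\lambda=0,\qquad \int h\,d\lambda=m^p\,\Pi(\lambda). \tag{A.1}$$

### Proof of Theorem 1

**Lemma 1.** *Let $\Omega$ be a convex body with volume $m(r)$ and inradius $r_\circ$. Then $\Pi(\Omega)\ge0$ and*
$$0\le\delta(\Omega)\le(r/r_\circ-1)\,\Pi(\Omega).$$
*If $\delta(\Omega)\le\delta_0$, then $\delta(\Omega)\le C\,\Pi(\Omega)^{1+1/d}$ with $C=C(d,q,\delta_0)$. Only balls have $\delta=0$.*

*Proof.* Scale to volume one and put the origin at an incentre. Let $w=M-U$, which is nonnegative on $\Omega$, and let $\nu$ be the outer normal. By (A.1) and the divergence theorem,
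$$\Pi=d\int_\Omega w-\int_\Omega\langle x,\nabla U\rangle=\int_{\partial\Omega}w\,\langle x,\nu\rangle\ \ge\ r_\circ\int_{\partial\Omega}w. \tag{A.2}$$

Take $\varphi$ from (R2). The inequality of arithmetic and geometric means gives $\Delta\varphi\ge d$ on $\Omega$ in the sense of distributions, because the singular part of $\Delta\varphi$ is nonnegative. Apply the divergence theorem to $w$ times the gradient of a mollification of $\varphi$, and pass to the limit. This gives
$$d\int_\Omega w-\int_\Omega\langle\nabla U,\nabla\varphi\rangle\le r\int_{\partial\Omega}w .$$
Convexity of $|x|^q$ gives
$$e_0=\tfrac12\iint_{\Omega\times\Omega}|\nabla\varphi(x)-\nabla\varphi(y)|^q\ \ge\ E(\Omega)+\int_\Omega\langle\nabla U,\nabla\varphi-x\rangle .$$
Combining the last three displays, we obtain $\delta\le r\int_{\partial\Omega}w-\Pi\le(r/r_\circ-1)\Pi$.

Every ball $B(z,r)$ has a cap of height $r-r_\circ$ whose interior misses $\Omega$, since otherwise $\Omega$ would contain a ball of radius larger than $r_\circ$. So (R3) gives
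$$\delta\ge C^{-1}(1-r_\circ/r)^{d+1}.$$
This proves the first inequality and the last assertion.

Suppose that $\delta\le\delta_0$. The projection of $\Omega$ on a diameter has density at most $d/\operatorname{diam}\Omega$, so $E(\Omega)\ge C^{-1}(\operatorname{diam}\Omega)^q$. The diameter is therefore bounded, and $r_\circ\ge|\Omega|/|\partial\Omega|\ge C^{-1}$. It follows that $r/r_\circ-1\le C\delta^{1/(d+1)}$, and so $\delta\le C\delta^{1/(d+1)}\Pi$. $\square$

The proof of the theorem uses only three facts.

1. $\mu_n$ converges weakly to the uniform law on $K$.
2. $x_k\notin\operatorname{conv}S_{k-1}$.
3. $U_{\lambda_k}(x_k)=M(\lambda_k)-o(1)$, uniformly for $k\ge m_0n$, for each $m_0>0$.

Fact 1 holds almost surely under any coupling of the samples, by Hoeffding's inequality and the Borel–Cantelli lemma. Fact 3 holds with no error term. If Fact 2 failed, $x_k$ would be interior to a segment in $\operatorname{conv}S_k$. The convex function $U_{\lambda_k}$ would then be constant on that segment. This is impossible, because its summand $|\cdot-x_k|^q$ is not affine there.

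By Fact 2, $S_k=\mathbb X_n\cap\operatorname{conv}S_k$. By (R1), $|\operatorname{conv}S_k|=k/n+o(1)$ uniformly in $k$. Given any subsequence, Blaschke's selection theorem and monotonicity in $k$ provide a further subsequence along which
$$\operatorname{conv}S_{\lceil mn\rceil}\to\Omega_m\qquad\text{locally uniformly in }m\in(0,1].$$
Here $(\Omega_m)$ is a continuous nested family of convex bodies, with $|\Omega_m|=m$ and $\Omega_1=K$. By (R1) again, $S_{\lceil mn\rceil}\to\Omega_m$ in the Hausdorff distance and $\lambda_{\lceil mn\rceil}\to\Omega_m$ weakly. So $U$, $E$, $M$ and the centroid converge as well, all locally uniformly in $m$.

We have the exact identity
$$E(\lambda_k)-E(\lambda_{k-1})=n^{-1}U_{\lambda_k}(x_k). \tag{A.3}$$
Summing it and using Fact 3 gives $\frac d{dm}E(\Omega_m)=M(\Omega_m)$. Equivalently,
$$m\,\frac{d}{dm}\,\delta(\Omega_m)=\frac{\Pi(\Omega_m)}d\ \ge0 .$$
Thus $\delta(\Omega_m)\le\delta(K)$, and Lemma 1 bounds the right side below by $C^{-1}\delta(\Omega_m)^{d/(d+1)}$. While it is positive, $\delta(\Omega_m)^{1/(d+1)}$ therefore decreases at least linearly in $\log(1/m)$. It vanishes for $m\le\exp\{-C\delta(K)^{1/(d+1)}\}$, and then $\Omega_m$ is a ball.

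This proves the uniform convergence on each $[r_0,r_*]$. For $r<r_0$, both sets in the theorem lie within $2r_0+o(1)$ of $\hat c_n(r_0)$. Let $r_0\to0$. $\square$

### Proof of Corollary 1.1

Let $m(r_1)=1-\alpha_1$. Along a subsequence as above, the retained sample converges to some $B=B(c,r_1)$. Its normalized scores converge uniformly to $U_B$, which is strictly increasing in $|x-c|$. Hence $\mathbb Y_n$ converges to the shell $A=\{r_2\le|x-c|\le r_1\}$. By (R5), it suffices to find the diagram of $A$.

We use the crushing argument of Hausmann (1995). For $r_2\le s\le r_1$, let $f_s:A\to A$ be the nearest-point projection onto $B(c,s)$. These maps are 1-Lipschitz, and $|f_s-f_{s'}|\le|s-s'|$. So $f_s$ and $f_{s'}$ are contiguous as maps from scale $t$ to scale $t+|s-s'|$. Consequently $f_{r_2}$ and the inclusion of the inner sphere give a $\gamma$-interleaving for every $\gamma>0$. The two diagrams are therefore at bottleneck distance zero.

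By Jung's theorem, a subset of $\Sigma$ with diameter less than $r_2\sqrt{2(d+1)/d}$ does not have the centre in its convex hull. Below the stated scale, the Rips complex therefore maps linearly into $\mathbb R^d$ minus the centre. An arbitrarily fine triangulation of $\Sigma$ maps to a generator of $H_{d-1}$, so its class survives to that scale. $\square$

### Proof of Theorem 2

Put $\epsilon=n^{-1/2}$ and $\xi_n(f)=\epsilon^{-1}(\int f\,d\mu_n-\int_Kf\,dx)$. Let $J$ be a cube containing the 1-neighbourhood of $K$. In the next lemma, $\lambda$ and $\lambda'$ range over measures on $J$ of mass at most $2$.

**Lemma 2.** *Fix $a_0>0$. Let $A$ range over all balls and all sets $\{U_\lambda\le t\}$ with $t\ge\min_KU_\lambda+a_0$. Let $g$ range over the functions $1$, $x_j$, $U_{\lambda'}$, $\partial_iU_{\lambda'}$ and $x_j\partial_iU_{\lambda'}$. Then the functions $1_Ag$ form a Donsker class for the uniform law on $K$.*

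*Proof.* We may assume that $t$ is bounded. Put $s=d+\frac12$. Since $|x|^q\in W^{s,1}_{\rm loc}$, the functions $V=U_\lambda-t$ are bounded in $W^{s,1}(J)$. By (R4), they have a uniform $\theta$-net $\{V_i\}$, chosen among themselves, with log-cardinality $O(\theta^{-d/s})$. Each set $\{V\le0\}$ lies between some $\{V_i\le-\theta\}$ and the corresponding $\{V_i\le\theta\}$.

Consider the homothety of ratio $(a_0-\theta)/(a_0+\theta)$ about a minimizer of $V_i$ on $K$. By convexity, it maps $K\cap\{V_i\le\theta\}$ into $K\cap\{V_i\le-\theta\}$. The bracket thus has volume $O(\theta)$ in $K$. The $L^2$ bracketing entropy at radius $u$ is $O(u^{-2d/s})$, and $2d/s<2$. So these sets form a Donsker class [VW, Theorem 2.5.6]. The same is true of balls.

When $y$ moves within distance $\theta$ of $y_0$, the functions $|x-y|^q$ and $\partial_i|x-y|^q$ change by at most $C\min\{1,\theta/|x-y_0|\}$. These two families therefore have polynomial bracketing numbers. The Donsker property is preserved by closed convex hulls and by products of uniformly bounded classes [VW, Section 2.10]. $\square$

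**Lemma 3.** *Almost surely, for every 1-Lipschitz map $c:[r_0,r_*]\to K$, the set $\{r:G(c(r),r)=0\}$ is Lebesgue null.*

*Proof.* Write $z=(c,r)$ and $B_z=B(c,r)$, with $z$ in a fixed compact set on which $r\ge r_0/2$. The first coordinate of $G$ is $g(z)=\xi(\phi_z)$, where $\phi_z=1_{B_z}\partial_1U_{B_z}$. We have
$$\|\phi_z\|_\infty\le C,\qquad\|\phi_z-\phi_{z'}\|_1\le C|z-z'| .$$

Fix $\theta\in(0,1)$, a point $z_0$, a vector $|v|\le1$, and a large integer $j_0$. For $j_0<j\le j_0+N$, put $z_j=z_0+2^{-j}(v,1)$. Let $\mathcal A(z_0,v)$ be the event that $g$ has a zero within $\theta2^{-j}$ of $z_j$ for each such $j$. Define
$$O_j=(\theta2^{-j})^{-1/2}\sup_{|z-z_j|\le\theta2^{-j}}|g(z)-g(z_j)| .$$

Dudley's entropy bound gives $\mathbb EO_j\le C$. The sum $\sum_jO_j$ is a supremum of variables $\xi(\sum_jf_j)$, where $f_j=\pm(\theta2^{-j})^{-1/2}(\phi_z-\phi_{z_j})$. For $l\ge j$,
$$|\langle f_j,f_l\rangle|\le\|f_j\|_\infty\|f_l\|_1\le C2^{-(l-j)/2}.$$
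These variables therefore have variance at most $CN$. For small $\theta$, Borell's inequality yields
$$\mathbb P\Big(\sum_jO_j>\theta^{-1/4}N\Big)\le\exp\{-N/(C\sqrt\theta)\}.$$

Outside this event, $\mathcal A(z_0,v)$ forces $|g(z_j)|\le2\theta^{1/4}2^{-j/2}$ for at least $N/2$ indices. The balls $B_{z_j}$ decrease with $j$. The set $B_{z_j}\setminus B_{z_{j+1}}$ contains half of the outer shell of $B_{z_j}$ of thickness $2^{-j-1}$. So the variance of $g(z_j)$, given all $g(z_l)$ with $l>j$, is at least $C^{-1}2^{-j}$. Successive conditioning now gives
$$\mathbb P(\mathcal A(z_0,v))\le\exp\{-N/(C\sqrt\theta)\}+2^N(C\theta^{1/4})^{N/2}\le2^{-(d+2)N},$$
provided that $\theta$ is fixed small enough.

Let $z_0$ range over a net of mesh $\theta2^{-j_0-N}/4$, and $v$ over a net of mesh $\theta/4$. There are $O(2^{(d+1)N})$ pairs. Almost surely, for each $j_0$, none of the corresponding events occurs when $N$ is large.

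Suppose that the zero set of some curve had positive measure. It would have a density point $r$ at which $c$ is differentiable. Then $g$ would vanish at points $(c(r),r)+2^{-j}(c'(r),1)+o(2^{-j})$ for all large $j$. For some $j_0$ and every $N$, one of the excluded events would occur. $\square$

**Step 1: The coupling.** Apply Lemma 2 with $a_0=\frac12\{M(B)-\min U_B\}$, where $B$ has radius $r_0$. By the almost sure representation theorem [VW, Theorem 1.10.4 and Addendum 1.10.5], we may assume that $\xi_n$ converges almost surely, uniformly on the class. The limit is uniformly continuous for the $L^2$ distance. On functions supported in $K$, it can be written as $\xi^\circ(f)=\xi(f)-\xi(1_K)\int f$, with $\xi$ a white noise.

For $B=B(c,r)$, let $h_B$ be the function $h$ of (A.1), and define
$$\Phi(c,r)=\xi^\circ\big(1_B(U_B-M(B))\big),\qquad H(c,r)=\xi^\circ(1_Bh_B).$$
Also $G=\xi^\circ(1_B\nabla U_B)$, because $\nabla U_B$ has integral zero over $B$.

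The integrand of $\Phi$ has the form $r^{d+q}F((x-c)/r)$, with $F$ Lipschitz and compactly supported. Differentiating it in $L^2$ gives
$$\nabla_c\Phi=-G,\qquad \partial_r\big(m(r)^{-p}\Phi\big)=m(r)^{-p}H/r. \tag{A.4}$$
By Kolmogorov's criterion, the three fields have continuous versions. The integrated form of (A.4) holds almost surely along each fixed segment, and hence along all segments. So $\Phi$ is $C^1$.

From now on, fix a realization. Fix also a subsequence as in the proof of Theorem 1, with limiting balls $B=B(c(r),r)\subset K$. They are nested, so $c$ is 1-Lipschitz. All estimates below are uniform in $r\in[r_0,r_*]$, with constants that may depend on the realization. The fields $\Phi,G,H$ are evaluated at $(c(r),r)$.

**Step 2: The missing mass.** For $m=m(r)=k/n$, write $U=U_{\lambda_k}$, $M=M(\lambda_k)$ and $L=\{U\le M\}$. Then $U\to U_B$ uniformly on compact sets. By convexity, so do the gradients, and $L\to B$ in the Hausdorff distance. For large $n$, the set $L$ belongs to the class of Lemma 2.

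Define the positive measure
$$\rho=\mu_n|_{L\setminus S_k}+dx|_{L\setminus K}.$$
Then
$$\lambda_k-dx|_L=\epsilon\,\xi_n|_L-\rho. \tag{A.5}$$
Let $\|\rho\|$ be its mass, and put $\eta=\epsilon+\|\rho\|$ and $\ell=|L|$. From (A.5) and Step 1,
$$\eta\to0,\qquad|m-\ell|\le C\eta,\qquad \sup_J|U-U_L|\le C\eta. \tag{A.6}$$

The measure $\rho$ is carried by $L\setminus\operatorname{conv}S_k$. If a point of this set is at distance $t$ from $\partial L$, then the set contains a ball $B'$ of radius $t/2$. For this ball,
$$\|\rho\|\ge\rho(B')=|B'|+\epsilon\,\xi_n(1_{B'})\ge|B'|-C\epsilon .$$
Thus $\rho$ is carried by the points within $C\eta^{1/d}$ of $\partial L$.

**Step 3: The dissipation.** Form $h$ from $\lambda_k$ and the point $c(r)$. Since $U=M$ on $\partial L$, both $\nabla U$ and $h$ have Lebesgue integral zero over $L$. So (A.1), (A.5) and Step 1 give
$$\int\nabla U\,d\rho=\epsilon\,(G+o(1)),\qquad m^p\,\Pi(\lambda_k)=\epsilon\,(H+o(1))-\int h\,d\rho .$$
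Let $a(r)>0$ be the radial derivative of $U_B$ on $\partial B$. On the support of $\rho$, we have $|\nabla U|=a(r)+o(1)$ and $-h=r\,a(r)+o(1)$. The first identity therefore gives $a(r)\|\rho\|\ge\epsilon(|G|-o(1))$. The second then gives
$$m^p\,\Pi(\lambda_k)\ge\epsilon\,(H+r|G|-o(1)),\qquad \Pi(\lambda_k)\ge C^{-1}\eta-C\epsilon. \tag{A.7}$$

**Step 4: The energy.** We claim that
$$\delta(\lambda_k)=\epsilon\,(m^{-p}\Phi+o(1))+O(\eta^{1+1/d}). \tag{A.8}$$
By (A.6), $U_L=M+O(\eta)$ on $\partial L$. Hence $M(L)=M+O(\eta)$, and the boundary formula in (A.2) gives $\Pi(L)=O(\eta)$. Lemma 1 then yields $\delta(L)=O(\eta^{1+1/d})$. By the definition of $\Pi$,
$$M(L)=\ell^{p-1}\{\Pi(L)/d+p\,e_0+p\,\delta(L)\}.$$
So $M=p\,e_0\ell^{p-1}+O(\eta)$, and therefore
$$e_0(m^p-\ell^p)=M(m-\ell)+O(\eta^2).$$

Put $\bar U=(U+U_L)/2$. The difference $E(\lambda_k)-E(L)$ is the integral of $\bar U$ against the measure (A.5). Thus
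$$E(\lambda_k)-E(L)=M(m-\ell)+\epsilon\,\xi_n\big(1_L(\bar U-M)\big)+\int(M-\bar U)\,d\rho .$$
The middle term is $\epsilon(\Phi+o(1))$. The last term is $O(\eta^{1+1/d})$ by Step 2. Subtracting the last two displays and using $E(L)=\ell^p(e_0+\delta(L))$ proves (A.8).

**Step 5: Good times.** Let $D(m)$ be the linear interpolation of $k/n\mapsto\delta(\lambda_k)$. By (A.3), on the interval $((k-1)/n,\,k/n)$,
$$D'(m)=\frac{\Pi(\lambda_k)}{d\,m}+O(1/n). \tag{A.9}$$
Let $I$ be a nondegenerate interval in $[m(r_0),m(r_*)]$. We show that there is a $\Lambda$ such that, for all large $n$, some grid point of $I$ has $\eta\le\Lambda\epsilon$.

Suppose instead that $\eta>\Lambda\epsilon$ throughout $I$, with $\Lambda$ large. Then (A.7) and (A.9) give $D'\ge C^{-1}\eta$. By (A.8), $|D|\le C\epsilon+C\eta^{1+1/d}$. Hence
$$D'\ge C^{-1}\max\big\{\Lambda\epsilon,\ (|D|-C\epsilon)_+^{d/(d+1)}\big\}.$$
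The function $D$ spends time at most $C/\Lambda$ in $\{|D|\le2C\epsilon\}$. It spends time $o(1)$ outside this set, since $\sup|D|\to0$ and $|t|^{-d/(d+1)}$ is integrable at $0$. Thus $|I|\le C/\Lambda+o(1)$, which is false for large $\Lambda$.

**Step 6: The limit.** Choose good times in short intervals at the two ends of $[m(r_0),m(r_*)]$. Pass to a subsequence along which they converge to $m(r_1)$ and $m(r_2)$, with $r_1<r_2$. At good times, the last error term in (A.8) is $o(\epsilon)$.

Integrate (A.9) between these times, divide by $\epsilon$, and use (A.7) and (A.8). Since $m'(r)=d\,m(r)/r$, we obtain
$$\Big[m(r)^{-p}\Phi(c(r),r)\Big]_{r_1}^{r_2}\ \ge\ \int_{r_1}^{r_2}m(r)^{-p}\Big(\frac Hr+|G|\Big)dr .$$
By (A.4) and the chain rule, the left side equals $\int_{r_1}^{r_2}m(r)^{-p}(H/r-\langle G,c'\rangle)\,dr$. Therefore
$$\int_{r_1}^{r_2}m(r)^{-p}\big(|G|+\langle G,c'\rangle\big)\,dr\le0 .$$
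The integrand is nonnegative because $|c'|\le1$, so it vanishes almost everywhere. By Lemma 3, $G\ne0$ almost everywhere, and hence $c'=-G/|G|$. Since $r_1$ and $r_2$ can be arbitrarily close to $r_0$ and $r_*$, this proves (4.1). $\square$

### Proof of Corollary 2.1

Add the function $t\langle x,e\rangle1_K$ to $\xi$. For every $B=B(c,s)\subset K$, this adds $t(q/d)E(B)\,e$ to $G(c,s)$. The field $G$ is almost surely bounded on the compact set of such balls with $s\ge r_0$.

Take $t$ large. By the Cameron–Martin theorem, with positive probability the direction $G/|G|$ is as close to $e$ as we wish on this whole set. For $r>0$, take $r_0\le r$; the first assertion then follows from (4.1) and Fatou's lemma. For $r=0$, use $|\hat c_n(0)-\hat c_n(r_0)|\le r_0+o(1)$ with $r_0$ small.

If $\mathbb X_n(r)$ and $\mathbb X_n(r')$ both had deterministic limits, then so would $\hat c_n(r)-\hat c_n(r')$, by Theorem 1. This contradicts the first assertion for $e$ and $-e$. For a ball, $\mathbb X_n(R)\to K$, so the one exceptional value is $r=R$. $\square$

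### Proof of Theorem 3

When $d=q=1$, the deleted point is an endpoint, and the score of an endpoint is proportional to its distance from the mean. The procedure is then the same as for $q=2$. So let $q=2$ and $K=B(0,R)$. Put
$$T=\sum_iX_i,\qquad v(r)=\frac{\omega_dr^{d+2}}{d+2},$$
and let $\psi_v$ be the density of $N(0,vI)$.

**Step 1: An auxiliary procedure.** Given $\tau\in\mathbb R^d$, let $x_k$ be the point of $S_k$ farthest from
$$b_k=(\tau-x_n-\dots-x_{k+1})/k .$$
Recursive trimming is the case $\tau=T$, whose law we denote by $\mathbb P$. Under $\mathbb Q$, let $\tau$ be an independent copy of $T$. Put
$$\mathcal F_k=\sigma(\tau,x_n,\dots,x_{k+1}),\qquad \Omega_k=K\cap\bigcap_{j>k}B(b_j,|x_j-b_j|).$$

For fixed $\tau$, a history $x_n,\dots,x_{k+1}$ occurs exactly when $x_j\in\Omega_j$ for each $j>k$ and all other points lie in $\Omega_k$, up to null sets. Under $\mathbb Q$, given $\mathcal F_k$, the remaining points are therefore independent and uniform on $\Omega_k$. The same description, with a change of variables from the remaining points to their sum, gives
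$$\frac{d\mathbb P}{d\mathbb Q}\Big|_{\mathcal F_k}=\frac{f_k(\tau)}{f_n(\tau)}, \tag{A.10}$$
where $f_k$ is the $\mathbb Q$-conditional density of $T$ given $\mathcal F_k$.

Under $\mathbb Q$, the point $b_k$ differs from the centroid of $S_k$ by $(\tau-T)/k$. So Facts 1–3 in the proof of Theorem 1 hold under both laws. The set $\Omega_k$ contains $S_k$ and has no deleted point in its interior. By (R1), for $k=k(r)$ with $r>0$ fixed, $\Omega_k$ is therefore within $o(1)$ of $B(\hat c_n(r),r)$.

**Step 2: The law under $\mathbb Q$.** Let $B_k$ be the smallest ball containing $\Omega_k$, and let $a_k$ be its centre. Put
$$V_k=\xi_n\big((x-a_k)1_{B_k}\big),\qquad Y_k=V_k+\epsilon(\tau-T).$$
All remaining points lie in $B_k$, so $V_k-\epsilon T$ is $\mathcal F_k$-measurable. Hence so is $Y_k$.

Replace $B_k$ by an open inscribed ball of $\Omega_k$ of largest radius, and $a_k$ by its centre. By the equicontinuity in Lemma 2, this changes $V_k$ by $o(1)$ in probability. Given $\mathcal F_k$, the new variable is $\epsilon$ times a sum of $k$ independent, bounded, centred vectors. Its covariance tends to $v(r)I$. So the conditional law of $V_k$ converges in probability to $N(0,v(r)I)$.

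Now let $k'=k(r')$ with $0<r'<r$. Then $V_k=V_{k'}-(Y_{k'}-Y_k)$, and the bracket is $\mathcal F_{k'}$-measurable. Taking conditional characteristic functions gives
$$\mathbb E_{\mathbb Q}\big[e^{-i\langle u,Y_{k'}-Y_k\rangle}\,\big|\,\mathcal F_k\big]\longrightarrow e^{-(v(r)-v(r'))|u|^2/2}$$
in probability. Also $Y_n=\epsilon\tau$ is asymptotically $N(0,v(R)I)$.

Fix radii $R=s_0>s_1>\dots>s_l>0$, and put $v_i=v(s_i)$. We conclude that, under $\mathbb Q$, the vector $(Y_{k(s_i)})_{i\le l}$ converges to the law with density
$$\psi_{v_0}(y_0)\prod_{i=1}^l\psi_{v_{i-1}-v_i}(y_{i-1}-y_i).$$

**Step 3: The law under $\mathbb P$.** The conditional law of $V_k$ is log-concave, since it is a translate of the law of a scaled sum of uniform points of a convex body. By (R6), its density converges uniformly to $\psi_{v(r)}$, in probability. Since $T=\tau$ exactly when $V_k=Y_k$, the ratio (A.10) for $k=k(s_l)$ equals
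$$\psi_{v_l}(Y_k)/\psi_{v_0}(Y_n)+o(1)$$
in $\mathbb Q$-probability. Its limit has mean one. By Le Cam's third lemma [VW, Section 3.10], the limiting density under $\mathbb P$ is
$$\psi_{v_l}(y_l)\prod_{i=1}^l\psi_{v_{i-1}-v_i}(y_{i-1}-y_i).$$
This is the density of $(\beta(v_0),\dots,\beta(v_l))$.

**Step 4: Conclusion.** Work on the probability space of Theorem 2, and put $\Gamma_n(r)=G(\hat c_n(r),r)$. Under $\mathbb P$,
$$Y_{k(r)}=V_{k(r)}=\frac{\Gamma_n(r)}{2m(r)}+o(1).$$
So the finite-dimensional laws of $\Gamma_n/|\Gamma_n|$ converge to those of $\beta(v(\cdot))/|\beta(v(\cdot))|$. Theorem 2 and dominated convergence along subsequences show that, almost surely,
$$\sup_{r_0\le r\le R}\Big|\hat c_n(r)-\int_r^R\frac{\Gamma_n(s)}{|\Gamma_n(s)|}\,ds\Big|\longrightarrow0 .$$

These integrals are bounded and 1-Lipschitz in $r$, hence tight. Their joint moments converge, by Fubini's theorem and bounded convergence. They therefore converge in law to $\int_r^R\beta(v(s))/|\beta(v(s))|\,ds$.

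For $r<r_0$, we have $|\hat c_n(r)-\hat c_n(r_0)|\le r_0+o(1)$, so we may let $r_0\to0$. Rescaling to the unit ball and using Brownian scaling completes the proof. $\square$
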